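# A Quadratic Oracle Lower Bound for Re-scaling Methods that Store Few Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a separation oracle for a convex cone of width $\tau$ in $\mathbb R^n$, the ellipsoid method finds an interior point in $O(n^2\ln(2/\tau))$ calls. We ask whether another way of re-scaling the space can do better. The methods we consider keep one re-scaling matrix and $k$ vectors, and base their decisions on inner products in the re-scaled space. Their step lengths, dilation coefficients, scalar memory and computing time are unrestricted. Let $k\le n/(C\ln n)$, where $C$ is an absolute constant. If $\tau\le n^{-C}$, every deterministic method of this kind needs $\Omega(n^2\ln(1/\tau)/k)$ calls. In this range, and for bounded $k$, the ellipsoid method is therefore optimal up to a constant factor. If $\tau\le n^{-C\ln n}$, every randomized method of this kind needs $\Omega(n^2\ln(1/\tau)/(k\ln^2n))$ calls with high probability. The bounds hold in the worst case over valid oracle answers, which may depend on the state of the method. Deep-separation oracles are not covered.

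*Key words:* Convex Cones; Perceptron; Ellipsoid Method; Separation Oracle; Lower Bound

## 1. Introduction.

The subject of this paper is the number of separation oracle calls needed to solve the conic system

$$x\in\operatorname{int}\mathcal F, \tag{1}$$

where $\mathcal F\subset\mathbb R^n$ is a closed convex cone of width $\tau$.

The perceptron algorithm solves (1) in $O(1/\tau^2)$ calls. Dunagan and Vempala [7], and for general cones Belloni, Freund and Vempala [1], obtained a logarithmic dependence on $1/\tau$ by dilating the space along nearly feasible vectors. Their method uses a deep-separation oracle, which later re-scaling algorithms avoid [6, 13]. The ellipsoid method [3, 8] also dilates the space, and makes $O(n^2\ln(2/\tau))$ calls. Remark 5.1 of [1] notes that it has the better bound, and suggests that the re-scaling mechanism might be exploited further. Shor's space dilation methods [14] were developed with a similar hope.

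Vaidya's method [16] needs only $O(n\ln(n/\tau))$ calls. However, it and its successors [9, 19] keep a long list of past cuts. It is natural to ask whether a good choice of metric can replace this list.

Known lower bounds do not answer the question. The information-theoretic bound is linear in $n$ [12]. The minimality of the updated ellipsoid [3, 15] constrains only methods that enclose the previous half-ellipsoid. The memory lower bounds of [2, 5, 10, 11, 18] concern algorithms with fewer than about $n^2$ bits, which cannot hold a general re-scaling matrix.

We give a negative answer for *re-scaling methods with $k$ vectors* (Definition 2.3). Such a method may move and dilate along any combinations of its stored vectors, the current cut and, if it is randomized, fresh Gaussian vectors. The coefficients may be arbitrary functions of all the re-scaled inner products it has seen. For $k\le n/(C\ln n)$ and worst-case valid oracle answers, we prove the following.

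- If $\tau\le n^{-C}$, a deterministic method needs $\Omega(n^2\ln(1/\tau)/k)$ calls (Theorem 4.1). For bounded $k$ the ellipsoid method matches this bound.
- If $\tau\le n^{-C\ln n}$, a randomized method needs $\Omega(n^2\ln(1/\tau)/(k\ln^2n))$ calls, with probability $1-O(1/n)$, on a cone fixed in advance (Theorem 5.1).

To our knowledge, no bound superlinear in $n$ was known for this class. The oracle here is the ordinary one, and it may adapt its answers to the method's state. The classical bounds for the perceptron and ellipsoid methods hold against all such oracles. Remark 5.2 lists what our results leave open.

Section 2 defines the class of methods. Section 3 constructs the blocks of cuts used by the adversary. Sections 4 and 5 treat deterministic and randomized methods, respectively. We first describe the proofs informally.

As in the resisting oracles of [12], the adversary answers with orthogonal cuts. Here they are orthonormal in the method's own metric and orthogonal to its stored vectors. The method then cannot tell how a block of such cuts is oriented. The adversary uses this freedom to keep a hidden point $z$ well inside every cut. After the block it gives up the directions that the method has stored, and repeats. A block lasts for order $n$ calls and costs order $k$ dimensions, which explains the quantity $n^2/k$.

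Two difficulties remain. First, starting afresh when the dimensions run out costs a polynomial factor in the width. To get the exact order, we recover almost all the lost dimensions at the cost of a constant factor. Second, a randomized method can choose its new metric after the adversary has committed to an orientation. We give one distribution of orientations that works against every metric.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. The Gram matrix of $V$ is $V^TV$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

From Section 3 on we assume $n\ge2$ and $1\le k\le n/(C\ln n)$ for a sufficiently large $C$. In particular, $n$ is large.

### 2.2 Convex Cones and Oracles

The dual of a cone $\mathcal F$ is $\mathcal F^*=\{d:\langle d,x\rangle\ge0\text{ for all }x\in\mathcal F\}$.

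**Definition 2.1** *The width of $\mathcal F$ is the largest radius of a ball that lies in $\mathcal F$ and is centered at a unit vector.*

Our hard instances are circular cones. For a unit vector $\hat z$ and $0<\tau<1$, the cone

$$\mathcal F(\hat z,\tau)=\{x:\langle x,\hat z\rangle\ge\sqrt{1-\tau^2}\,\|x\|\}$$

has width $\tau$. Its dual is $\{d:\langle d,\hat z\rangle\ge\tau\|d\|\}$.

**Definition 2.2** *A separation oracle for $\mathcal F$, called at $x$, either correctly reports $x\in\operatorname{int}\mathcal F$ or returns a cut, that is, a nonzero $d\in\mathcal F^*$ with $\langle d,x\rangle\le0$. Its choice among valid cuts may depend on the history and the current state of the calling method, but not on the method's future random choices.*

### 2.3 Re-scaling Methods

> **Re-scaling Method with $k$ Vectors**
>
> **Step 1 Initialization.** Set $B=I$. Let $X=[x_1,\dots,x_k]$ be a fixed $n\times k$ matrix.
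>
> **Step 2 Oracle Call.** Call the oracle at $Bx_1$. If this point solves (1), stop. Otherwise receive $d$ and set $g=B^Td/\|B^Td\|$.
>
> **Step 3 Observation.** Set $V=[X,g,\Gamma]$, where $\Gamma$ has $p\ge0$ fresh independent standard Gaussian columns. Append $V^TV$ to the record.
>
> **Step 4 Re-scaling.** From the record, compute a scalar $\gamma$ and matrices $S,U$ such that $M=\gamma I+VSV^T$ is invertible and $U$ has $k$ columns. Set $B\leftarrow BM$ and $X\leftarrow VU$. Go to Step 2.

**Definition 2.3** *A re-scaling method with $k$ vectors is an algorithm of the above form. The rule in Step 4 is any Borel function of the record, and may depend on $n$ and $\tau$. The number $p$ is arbitrary. The method is deterministic if $p=0$.*

The *state* of the method consists of $B$, $X$ and the record. A randomized method can extract coin tosses from $\Gamma^T\Gamma$.

**Example 2.1** The ellipsoid method has $k=1$. Its ellipsoid is $\{B(x_1+y):\|y\|\le1\}$, with $x_1=0$ initially. It uses $M=\gamma I+\beta gg^T$ for fixed $\gamma,\beta$, and sets $x_1\leftarrow M^{-1}(x_1+g/(n+1))$.

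The ellipsoid always contains the part of $\mathcal F$ in the unit ball, and hence a ball of radius $\tau/2$. Each cut multiplies its volume by at most $e^{-1/(2n+2)}$ [3]. So at most $2n(n+1)\ln(2/\tau)+1$ calls are made.

**Example 2.2** The perceptron update, the random restart, the projection $x\leftarrow x-\langle g,x\rangle g$ and the dilation $I+xx^T/\|x\|^2$ of [1, 7] can all be expressed in Step 4. So can dilation along the difference of two successive cuts, as in Shor's $r$-algorithm [14]. Any schedule of these operations needs only $k=O(1)$.

**Remark 2.1** Some limit on $k$ is necessary. With $k=n+1$, a method can keep $B=I$ and store $e_1,\dots,e_n$. The record then contains the coordinates of every cut, so the method can simulate Vaidya's algorithm.

## 3. Blocks of Cuts

**Definition 3.1** *In a given state, a subspace $L$ is free if $\langle d,Bx_i\rangle=0$ for all $d\in L$ and $i\le k$. A frame of a subspace $L$ is a matrix $A$ with range $L$ such that $B^TA$ has orthonormal columns.*

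Two frames of $L$ differ by an orthogonal factor on the right. Thus $P=AA^T$ depends only on $L$ and $B$, and we call it the *matrix of $L$*. Conversely, every $A$ with $\dim L$ columns and $AA^T=P$ is a frame.

> **Block with Frame $A=[a_1,\dots,a_m]$ of a Free Subspace $L$, where $m>2k$**
>
> For $i=1,\dots,m$, play turn $i$. If the current query satisfies $\langle a_i,Bx_1\rangle\le0$, return the cut $a_i$ and let the method perform Steps 3 and 4. Otherwise skip the turn.

Let $B',X'$ be the matrices after the block. Choose a subspace of dimension $m-2k$ inside

$$\{v\in\mathbb R^m:\ v^TA^TB'X'=0,\ \ v^T\mathbf 1=0\}.$$

Choose a basis matrix $G$ of that subspace with $G^TA^TB'B'^TAG=I$. We make both choices by a fixed Borel rule applied to the Gram matrix of $[B'^TA,X']$.

Then $AG$ is a frame of a subspace $L'\subset L$ that is free in the new state. We call $L'$ the *successor* of $L$. With $Q=GG^T$, its matrix satisfies

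$$P'=AQA^T,\qquad Q\succeq0,\quad Q\ne0,\quad Q\mathbf 1=0. \tag{2}$$

The first lemma says that the method cannot see which frame was used.

**Lemma 3.1** *(i) Let $Z$ be a matrix whose columns include those of $A$. Consider the pattern of calls and skips in the block, the final record, and the final Gram matrix of $[B^TZ,X]$. Their joint law is determined by the initial record and the initial Gram matrix of $[B^TZ,X]$. In particular, $Q$ has the same law for all frames of $L$.*

*(ii) Given the pattern of the earlier turns, each turn is a call with probability at least $1/2$. For a deterministic method every turn is a call.*

*Proof.* The test in turn $i$ reads an entry of the Gram matrix of $[B^TZ,X]$, and $g$ is a normalized column of $B^TZ$. By rotation invariance of $\Gamma$, this Gram matrix determines the law of the Gram matrix of $[B^TZ,X,\Gamma]$. The latter, together with the record, determines $\gamma,S,U$ and the Gram matrix of $[M^TB^TZ,VU]$. Induction on the turns proves the first assertion. For $Z=A$, the initial Gram matrix is $\operatorname{diag}(I,X^TX)$ for every frame. This proves (i).

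For (ii), replace $a_i$ by $-a_i$ and keep the same Gaussian vectors. The earlier turns are unchanged, while the number $\langle a_i,Bx_1\rangle$ tested in turn $i$ changes sign. By the argument for (i), its joint law with the earlier pattern is unchanged. Its conditional law is therefore symmetric. For a deterministic method it must be zero. $\square$

Now fix a vector $z$. If $z^TPz>0$, define

$$\rho=\sqrt{z^TPz},\qquad \alpha=\frac{Pz}{\rho^2},\qquad T=\frac P{\rho^2}-\alpha\alpha^T,\qquad \Lambda=\frac{\operatorname{tr}P}{\rho^2}=\|\alpha\|^2+\operatorname{tr}T.$$

If $z^TPz=0$, put $\Lambda=\infty$. The adversary's aim is to keep $\Lambda$ small.

For any frame $A$, the vector $v=A^Tz/\rho$ has unit length and $T=A(I-vv^T)A^T/\rho^2$. Hence $T$ is positive semi-definite of rank $m-1$, and $Tz=0$. Write $T=\sum_{i=2}^m\sigma_ir_ir_i^T$ with orthonormal $r_i$.

**Lemma 3.2** *Suppose $\Lambda<\infty$. Let $u,y_2,\dots,y_m$ be an orthonormal basis of $\mathbb R^m$, and set*

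$$Y=\sum_{i=2}^m\sqrt{\sigma_i}\,r_iy_i^T,\qquad A=\rho(\alpha u^T+Y). \tag{3}$$

*(i) $A$ is a frame of $L$, and $A^Tz=\rho u$. If all entries of $u$ are at least $\eta>0$, then $\langle a_i,z\rangle\ge\eta\Lambda^{-1/2}\|a_i\|$ for all $i$.*

*(ii) Play the block with this frame, and suppose $q=u^TQu>0$. Then the quantities of the successor are*

$$\rho'^2=q\rho^2,\qquad \alpha'=\alpha+\frac{YQu}q,\qquad T'=\frac1q\,Y\Big(Q-\frac{Quu^TQ}q\Big)Y^T. \tag{4}$$

*Proof.* Since $Yu=0$ and $YY^T=T$, we have $AA^T=P$. Since $\langle\alpha,z\rangle=1$ and $Y^Tz=0$, we have $A^Tz=\rho u$. Finally $\|a_i\|^2\le\operatorname{tr}P=\rho^2\Lambda$. This proves (i). Part (ii) follows by substituting (3) into (2). $\square$

The next lemma joins several sequences of cuts, which we call *stages*, into one instance.

**Lemma 3.3** *Let $0<\mu\le1$, let $z_0,\dots,z_{N-1}$ be unit vectors, and put $\bar z_s=\sum_{t<s}(\mu/4)^tz_t$. Suppose that for each $s<N$, every cut $d$ of stage $s$ satisfies*

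$$\langle d,\bar z_s\rangle=0,\qquad \langle d,z_s\rangle\ge\mu\|d\|. \tag{5}$$

*If $\tau\le(\mu/4)^N$, then all the cuts lie in the dual of $\mathcal F(\bar z_N/\|\bar z_N\|,\tau)$.*

*Proof.* We have $2/3\le\|\bar z_N\|\le4/3$. For a cut of stage $s$,

$$\langle d,\bar z_N\rangle\ge(\mu/4)^s(\mu-\mu/3)\|d\|\ge(\mu/4)^{s+1}\|\bar z_N\|\,\|d\|. \qquad\square$$

A block returns a cut only when its inner product with the query is nonpositive. Under (5), all the cuts returned are therefore valid oracle answers for this cone.

## 4. Deterministic Analysis

In this section the method is deterministic. Let $L=L_0$ be free, of dimension $m\ge n/2$, and put $J=\lfloor m/(4k)\rfloor$.

An *epoch* consists of $J$ blocks. Block $j$, for $0\le j<J$, uses a frame $A_j$ of $L_j$ and produces the matrix $Q_j$ and the successor $L_{j+1}$. The dimensions are $m_j=m-2kj\ge m/2$. An epoch therefore has at least $Jm/2\ge n^2/(64k)$ turns.

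Let $A_J$ be any frame of $L_J$. Let $L_*$ be the largest subspace of $L$ that is free at the end of the epoch. Its dimension is at least $m-k$, so passing from $L_J$ to $L_*$ recovers almost all the lost dimensions. We will show that this can be done with only a constant factor increase in $\Lambda$.

**Lemma 4.1** *The matrices $Q_j$ do not depend on the frames $A_0,\dots,A_J$. There are matrices $W_0,\dots,W_J$, also independent of the frames, such that*

$$A_*=\sum_{j=0}^JA_jW_j$$

*is a frame of $L_*$, and $\operatorname{rank}W_j\le3k$ for $j<J$.*

*Proof.* We construct matrices $Z_j$, with $Z_0$ empty, such that $[Z_j,A_j]$ is a frame of $L$ after $j$ blocks. We also maintain that the record and the Gram matrix of $[B^TZ_j,B^TA_j,X]$ at that time are independent of the frames.

By Lemma 3.1, this independence still holds at the end of block $j$. Thus $Q_j$ is fixed. Moreover, the complement of $L_{j+1}$ in $L$, orthogonal in the current inner product $\langle B^Td,B^Td'\rangle$, has a frame

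$$Z_{j+1}=Z_jD_j+A_jR_j$$

with fixed matrices $D_j,R_j$. For every frame $A_{j+1}$ of $L_{j+1}$, the columns of $B^TA_{j+1}$ are orthonormal and orthogonal to those of $B^TZ_{j+1}$ and $X$. The induction therefore continues.

We next bound the rank of $R_j$. Let $K$ be the subspace of those $d\in\operatorname{range}Z_j$ for which $B^Td$ is orthogonal to $X$ at the start of block $j$. Then $\dim K\ge2kj-k$.

For $d\in K$, the vector $h=B^Td$ is orthogonal to both $X$ and $B^TA_j$. Hence $V^Th=0$ and $Mh=M^Th=\gamma h$, so these orthogonality relations persist throughout the block. It follows that $K\subset\operatorname{range}Z_{j+1}$.

If $Z_{j+1}v\in K$, then $R_jv=0$, because $[Z_j,A_j]$ has independent columns. Since $R_j$ has $2k(j+1)$ columns, its rank is at most $3k$.

Finally, $L_*$ has a frame equal to $[Z_J,A_J]$ times a fixed matrix. Expanding $Z_J$ gives the stated formula, in which $R_j$ is a left factor of $W_j$ for $j<J$. $\square$

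Fix $\rho_0>0$. A *plan* is a sequence of unit vectors $u_j\in\mathbb R^{m_j}$, $0\le j\le J$, such that $q_j=u_j^TQ_ju_j>0$ for $j<J$. Associate with it the quantities

$$\rho_{j+1}=\rho_j\sqrt{q_j},\qquad \omega_j=\max\Big\{1,\frac{\operatorname{tr}Q_j}{(m_j-1)q_j}\Big\}\qquad(j<J),$$

$$h_j=\rho_jW_j^Tu_j,\qquad H_i=\sum_{j=i}^Jh_j,\qquad \mathcal M=\max_{0\le i\le J}\max\{\|H_i\|,\ \rho_i\|W_i\|\}.$$

Put $H_{J+1}=0$. Note that $\mathcal M>0$, since $A_*\ne0$.

**Lemma 4.2** *There is a plan such that all entries of all $u_j$ are at least $n^{-4}/2$, $\ \prod_j\omega_j\le100$, and $\|H_0\|\ge c\mathcal M$.*

*Proof.* We start with a greedy plan, alter one of its vectors, and then make all entries positive.

*The greedy plan.* For $j<J$, let $u_j$ maximize $u^TQ_ju$ over nonnegative unit vectors. Let $u_J=e_1$. Testing the coordinate vectors gives $q_j\ge\operatorname{tr}Q_j/m_j$, so

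$$\prod_j\omega_j\le\exp\big(J/(m/2-1)\big)\le2.$$

The positive and negative parts of a unit vector have norms summing to at most $\sqrt2$. Hence $q_j\ge\|Q_j\|/2$. Below, unprimed symbols refer to this plan.

*Altering one vector.* Take an index $i$, a nonnegative unit vector $f$, and $t\in[0,1/2]$. Replace $u_i$ by $(u_i+tf)/\nu$, where $\nu=\|u_i+tf\|\in[1,3/2]$.

If $i<J$, this multiplies $\sqrt{q_i}$ by a factor $\lambda$ with

$$\frac16\le\frac{1-\sqrt2\,t}\nu\le\lambda\le1.$$

If $i=J$, put $\lambda=1/\nu$. The altered plan has $\prod_j\omega'_j\le72$. With $w=\rho_iW_i^Tf$, its tail sums are

$$H'_l=(H_l-H_i)+\frac{h_i+tw}\nu+\lambda H_{i+1}\quad(l\le i),\qquad H'_l=\lambda H_l\quad(l>i). \tag{6}$$

The middle term has norm at most $\rho_i\|W_i\|$, so $\mathcal M'\le4\mathcal M$. We claim that some alteration gives $\|H'_0\|\ge c\mathcal M$.

Suppose first that $\|H_l\|\le\mathcal M/100$ for every $l$. Then $\mathcal M=\rho_i\|W_i\|$ for some $i$. Splitting a top singular vector into its positive and negative parts gives an $f$ with $\|w\|\ge\mathcal M/\sqrt2$. With $t=1/2$, equation (6) yields

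$$\|H'_0\|\ge\frac{\mathcal M}{3\sqrt2}-\frac{5\mathcal M}{100}\ge\frac{\mathcal M}6.$$

Otherwise choose $i$ with $\|H_i\|>\mathcal M/100$. Let $f=\mathbf 1/\sqrt{m_i}$ and $b=\langle u_i,f\rangle$. For $i<J$ we have $Q_if=0$, so $\lambda=1/\nu$ and $q_i\le(1-b^2)\|Q_i\|$. Thus $b^2\le1/2$, and this also holds for $i=J$. Now (6) becomes

$$\nu(t)H'_0(t)=\nu(t)(H_0-H_i)+H_i+tw,\qquad \nu(t)=\sqrt{1+2bt+t^2}.$$

Let $D$ be the largest of $\|H'_0(t)\|$ for $t\in\{0,1/4,1/2\}$. Taking the second difference at these three points eliminates $H_i+tw$. Since $\nu''=(1-b^2)/\nu^3\ge1/7$ on $[0,1/2]$, we obtain $\|H_0-H_i\|\le CD$. Also $\|H_0\|\le D$. Hence $\mathcal M/100<\|H_i\|\le CD$, which proves the claim.

*Making the entries positive.* Add $n^{-4}\mathbf 1$ to each vector of the altered plan and normalize. All entries become at least $n^{-4}/2$, and each vector moves by at most $2n^{-7/2}$.

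Since $Q_j\mathbf 1=0$, each $\sqrt{q'_j}$ is multiplied by a factor in $[1-n^{-7/2},1]$. Each $\rho'_j$ is thus multiplied by a factor in $[1-n^{-5/2},1]$, and each $H'_l$ moves by at most $3n^{-3/2}\mathcal M'$. For large $n$ the resulting plan has all three properties. $\square$

**Lemma 4.3** *Suppose $\Lambda<\infty$ at the start of the epoch. The frames can be chosen so that every cut $d$ of the epoch satisfies*

$$\langle d,z\rangle\ge n^{-5}\Lambda^{-1/2}\|d\|,$$

*and the value $\Lambda_*$ for $L_*$ at the end of the epoch satisfies $\Lambda_*\le C\Lambda$.*

*Proof.* Take the plan of Lemma 4.2, with $\rho_0=\rho$. For each $j\le J$, complete $u_j$ by an independent, uniformly random orthonormal basis of $u_j^\perp$. Let $A_j=\rho_j(\alpha_ju_j^T+Y_j)$ be the frame (3). By (4), the numbers $\rho_j$ are those of the plan.

Conditionally on the earlier choices,

$$\mathbb E\,Y_j=0,\qquad \mathbb E\,Y_j^TY_j=\frac{\operatorname{tr}T_j}{m_j-1}(I-u_ju_j^T). \tag{7}$$

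So $(\alpha_j)$ is a martingale. By (2), the conditional expectation of $\Lambda_{j+1}$ is

$$\|\alpha_j\|^2+\operatorname{tr}T_j\,\frac{\operatorname{tr}Q_j-q_j}{(m_j-1)q_j}\le\omega_j\Lambda_j.$$

Hence $\mathbb E\Lambda_j\le100\Lambda$ for all $j\le J$.

By Lemma 4.1 we have $A_*^Tz=H_0$. Summation by parts gives

$$A_*=\Big[\alpha_0H_0^T+\sum_{i=1}^J(\alpha_i-\alpha_{i-1})H_i^T\Big]+\sum_{j=0}^J\rho_jY_jW_j.$$

Martingale differences are orthogonal. The expected squared Frobenius norm of the bracket is therefore at most $\mathcal M^2\,\mathbb E\|\alpha_J\|^2\le100\Lambda\mathcal M^2$. By (7) and the rank bound, that of the last sum is at most

$$100\Lambda\sum_{j=0}^J\frac{\rho_j^2\|W_j\|_F^2}{m_j-1}\le100\Lambda\mathcal M^2\Big(\frac{3kJ}{m/2-1}+2\Big)\le400\Lambda\mathcal M^2.$$

Thus $\mathbb E\Lambda_*=\mathbb E\|A_*\|_F^2/\|H_0\|^2\le C\Lambda$.

It follows that some choice of frames has $\Lambda_*+\frac1n\sum_{j<J}\Lambda_j\le C\Lambda$. For this choice, Lemma 3.2(i) gives the stated bound on the cuts. $\square$

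**Theorem 4.1** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $1\le k\le n/(C\ln n)$ and $0<\tau\le n^{-C}$. For every deterministic re-scaling method with $k$ vectors, there are a circular cone of width $\tau$ and a sequence of valid separation oracle answers on which the method makes at least*

$$\frac{c\,n^2}k\ln\frac1\tau$$

*calls.*

*Proof.* We construct the stages of Lemma 3.3 in order. At the start of stage $s$, let $L$ be the largest free subspace orthogonal to $\bar z_s$. Then $\dim L\ge n-k-1$. Let $z=z_s$ be a unit top eigenvector of the matrix of $L$, so that $\Lambda\le n$.

Play $\lceil\ln n\rceil$ epochs according to Lemma 4.3, replacing $L$ by $L_*$ after each one. The dimension stays at least $n-1-k(1+\lceil\ln n\rceil)\ge n/2$. At the start of each epoch,

$$\Lambda\le nC^{\lceil\ln n\rceil}=n^{O(1)}.$$

Hence (5) holds with $\mu=n^{-C_1}$ for an absolute constant $C_1$. By Lemma 3.1(ii), the stage contains at least $n^2\ln n/(64k)$ calls.

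Lemma 3.3 permits $N=\lfloor\ln(1/\tau)/\ln(4/\mu)\rfloor$ stages. The hypothesis on $\tau$ gives $N\ge c\ln(1/\tau)/\ln n$. $\square$

**Remark 4.1** The cuts in this proof are the rows of an ordinary system of homogeneous linear inequalities of width at least $\tau$. The theorem thus also applies to linear systems, when any violated row may be reported. The same cuts are valid for the intersection of the cone with the unit ball. So the bound also holds for finding an interior point of a convex body that lies in the unit ball and contains a ball of radius $\tau/2$.

## 5. Probabilistic Analysis

Against a randomized method, the adversary must choose its frame before $Q$ is known. Uniformly random orientations are customary in oracle lower bounds, see for example [17]. They cannot be used here, because $u$ must be positive. We instead take $u$ close to a vector with one or two nonzero entries, and use the potential $\operatorname{tr}T^\theta$. Throughout this section $\theta=c_0/\ln n$, for a sufficiently small absolute constant $c_0>0$.

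The next lemma supplies the required inequality. Its comparison of a sum with a difference uses a positive definite kernel argument of the kind found in [4].

**Lemma 5.1** *Let $v,v',v''$ be independent and identically distributed on a finite set of vectors with norms in $[n^{-7},1]$. Independently, let $\varphi=0$ with probability $1/2$, and otherwise let $\varphi$ be uniform on $(0,\pi/2)$. Put $w=v\cos\varphi+v'\sin\varphi$. Then:*

*(i) conditionally on $v,v'$, we have $\Pr(\|w\|^2<tn^{-14})\le C\sqrt t$ for $0<t\le1$, and $\mathbb E\|w\|^{-2\theta}\le C$;*

*(ii)*

$$\mathbb E\left(\frac{\operatorname{dist}(v'',\mathbb Rw)^2}{\|w\|^2}\right)^{\theta}\le1.$$

*Proof.* Let $\delta=\ln(\|v\|/\|v'\|)$, and let $\beta$ be the cosine of the angle between $v$ and $v'$. Define $\delta',\beta'$ in the same way for the pair $(v'',v)$. Then

$$\|w\|^2=\big(\|v\|^2\cos^2\varphi+\|v'\|^2\sin^2\varphi\big)(1+\kappa), \tag{8}$$

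where $\kappa=0$ if $\varphi=0$, and otherwise $\kappa=\beta/\cosh(\ln\tan\varphi-\delta)$.

For uniform $\varphi$, the variable $\ln\tan\varphi$ has density at most $1/\pi$. Hence, conditionally on $v,v'$,

$$\Pr(1+\kappa<t)\le C\sqrt t. \tag{9}$$

Equations (8) and (9) prove (i).

For (ii), define

$$\Delta=\ln\frac{\|v''\|^2}{\|w\|^2}-\beta'^2\,1_{\{\varphi=0\}}.$$

Since $1-\beta'^2\le e^{-\beta'^2}$, it suffices to prove $\mathbb Ee^{\theta\Delta}\le1$. We estimate the mean and a weighted second moment of $\Delta$.

*The mean.* Let $\xi=tv$ and $\xi'=t'v'$, where $t,t'$ are independent absolute values of standard Gaussians. The kernel $K=2\langle\xi,\xi'\rangle/(\|\xi\|^2+\|\xi'\|^2)$ satisfies, for every integer $l\ge1$,

$$\mathbb EK^l=\frac{2^l}{(l-1)!}\int_0^\infty x^{l-1}\Big\|\mathbb E\big[e^{-x\|\xi\|^2}\xi^{\otimes l}\big]\Big\|^2dx\ge0.$$

Therefore

$$\mathbb E\ln\frac{\|\xi+\xi'\|^2}{\|\xi-\xi'\|^2}=2\sum_{l\text{ odd}}\frac{\mathbb EK^l}l\ge0.$$

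The polar angle of $(t,t')$ is uniform on $(0,\pi/2)$. So the logarithm is integrable, by (9) and its analogue for $1-\kappa$. Its absolute value dominates the partial sums of the series, which justifies the interchange.

It follows that, given $\varphi\neq0$, the mean of $\ln\|w\|^2$ is at least its mean for $\varphi$ uniform on $(0,2\pi)$. To evaluate the latter, apply the classical integral

$$\frac1{2\pi}\int_0^{2\pi}\ln(\lambda_1\cos^2\varphi+\lambda_2\sin^2\varphi)\,d\varphi=2\ln\frac{\sqrt{\lambda_1}+\sqrt{\lambda_2}}2$$

to the eigenvalues of the Gram matrix of $[v,v']$. We obtain

$$\mathbb E\big[\ln\|w\|^2\mid\varphi\ne0\big]\ge\mathbb E\ln\|v\|^2+\mathbb E\ln\frac{\cosh\delta+\sqrt{1-\beta^2}}2.$$

The last fraction is at least $\cosh^2(\delta/2)(1-\beta^2/2)$. Since $|\delta|\le7\ln n$, its logarithm is at least $c\delta^2/\ln n-\beta^2\ln2$.

Given $\varphi=0$, the mean of $\Delta$ is $-\mathbb E\beta^2$. Averaging the two cases and using $\ln2<1$, we get

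$$\mathbb E\Delta\le-\frac c{\ln n}\,\mathbb E(\delta^2+\beta^2). \tag{10}$$

*The second moment.* By (8),

$$|\Delta|\le2|\delta|+2|\delta'|+|\ln(1+\kappa)|+\beta'^2.$$

Put $\Xi=\max\{1,(1+\kappa)^{-1/8}\}$. Since $\Delta\le14\ln n-\ln(1+\kappa)$, we have $\max\{1,e^{\theta\Delta}\}\le C\Xi$.

Conditionally on the three vectors, (9) gives $\mathbb E\,\Xi\le C$. Likewise $\mathbb E[\Xi\ln^2(1+\kappa)]\le C\beta^2$. This last bound follows from $|\kappa|\le|\beta|$ when $|\beta|\le1/2$, and from (9) otherwise. Hence

$$\mathbb E\big[\Delta^2\max\{1,e^{\theta\Delta}\}\big]\le C\,\mathbb E(\delta^2+\beta^2). \tag{11}$$

Now use $e^x\le1+x+\frac12x^2\max\{1,e^x\}$ with $x=\theta\Delta$. By (10) and (11), $\mathbb Ee^{\theta\Delta}\le1$ when $c_0$ is small enough. $\square$

The adversary uses the following basis in (3). The small rotation $R$ ensures that the norm condition of Lemma 5.1 holds with high probability.

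> **Random Basis of $\mathbb R^m$, for $m$ Even**
>
> (a) Draw distinct indices $a,b$ uniformly, and draw $\varphi$ as in Lemma 5.1. Put $u^\circ=e_a\cos\varphi+e_b\sin\varphi$. Let $y_2^\circ,\dots,y_m^\circ$ be the vector $-e_a\sin\varphi+e_b\cos\varphi$ and the vectors $e_l$ with $l\notin\{a,b\}$, in uniformly random order.
>
> (b) Let $\mathcal J$ be a uniformly random orthogonal conjugate of a fixed skew-symmetric orthogonal matrix. With $\varepsilon=n^{-3}$, put $R=I\cos\varepsilon+\mathcal J\sin\varepsilon$.
>
> (c) Put $u=(Ru^\circ+2\varepsilon\mathbf 1)/\nu$, where $\nu$ normalizes $u$. Obtain $y_i$ from $Ry_i^\circ$ by the rotation in the plane $\operatorname{span}(Ru^\circ,\mathbf 1)$ that takes $Ru^\circ$ to $u$.

The matrix $R$ is orthogonal and $\|R-I\|\le\varepsilon$. Also $\nu\le1+2n^{-5/2}$. Thus every entry of $u$ is at least $n^{-3}/2$.

**Lemma 5.2** *Let $L$ be free, of even dimension $m\ge n/2$, with $\Lambda<\infty$. Play a block with the frame (3) given by the random basis. There is an event $\mathcal G$ of probability at least $1-Cn^{-2}$ on which $q>0$ and $\|\alpha'-\alpha\|\le2n^9\|T\|^{1/2}$. Moreover,*

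$$\mathbb E\big[1_{\mathcal G}\operatorname{tr}(T')^\theta\big]\le(1+C/n)\operatorname{tr}T^\theta.$$

*Proof.* By Lemma 3.1, $Q$ is independent of all the choices made in (a) and (b). Condition on $Q$. The formulas for $\alpha'$ and $T'$ are unchanged when $Q$ is scaled, so assume $\|Q\|=1$. Put $v_l=Q^{1/2}Re_l$.

We first show that these vectors are not too short. Let $f$ be a unit top eigenvector of $Q$. Then

$$1\ge\|v_l\|\ge\big|f_l\cos\varepsilon+(\mathcal J^Tf)_l\sin\varepsilon\big|.$$

If $f_l^2\ge1/2$, the right side exceeds $1/2$. Otherwise $(\mathcal J^Tf)_l$ has density at most $C\sqrt n$, because $\mathcal J^Tf$ is uniform on the unit sphere of $f^\perp$. So the event $\mathcal G_1$ that $\|v_l\|\ge n^{-7}$ for all $l$ has probability at least $1-Cn^{-5/2}$.

Condition also on a value of $R$ for which $\mathcal G_1$ holds, and put $w=v_a\cos\varphi+v_b\sin\varphi$. Since $Q\mathbf 1=0$, we have $Q^{1/2}u=w/\nu$.

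Let $\mathcal G=\mathcal G_1\cap\{\|w\|^2\ge n^{-18}\}$. Lemma 5.1(i) gives the stated probability. On $\mathcal G$ we have $q\ge n^{-18}/4$. As $\|Qu\|\le\sqrt q$ and $\|Y\|=\|T\|^{1/2}$, equation (4) gives the bound on $\alpha'-\alpha$.

The vectors $Q^{1/2}y_i$ and $Q^{1/2}Ry_i^\circ$ differ by a multiple of $w$. So (4) also gives

$$r_i^TT'r_i=\nu^2\sigma_i\chi_i,\qquad \chi_i=\frac{\operatorname{dist}(Q^{1/2}Ry_i^\circ,\mathbb Rw)^2}{\|w\|^2}.$$

The range of $T'$ lies in the span of the $r_i$. Concavity of $x\mapsto x^\theta$ therefore implies

$$\operatorname{tr}(T')^\theta\le\nu^{2\theta}\sum_i\sigma_i^\theta\chi_i^\theta.$$

Fix $i$. With probability $1/(m-1)$, the vector $y_i^\circ$ is $-e_a\sin\varphi+e_b\cos\varphi$. In that case $\chi_i\le\|w\|^{-2}$, and the conditional mean of $\chi_i^\theta$ is at most $C$ by Lemma 5.1(i).

Otherwise $y_i^\circ=e_l$, where $(a,b,l)$ is a uniform triple of distinct indices. Three independent uniform indices are distinct with probability at least $1-3/m$. By Lemma 5.1(ii), the conditional mean of $\chi_i^\theta$ is then at most $(1-3/m)^{-1}$.

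Hence $\mathbb E\chi_i^\theta\le1+C/n$, and the lemma follows. $\square$

**Theorem 5.1** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $1\le k\le n/(C\ln n)$ and $0<\tau\le n^{-C\ln n}$. For every randomized re-scaling method with $k$ vectors, there are a fixed circular cone of width $\tau$ and a randomized separation oracle for it, which inspects the method's state, such that with probability at least $1-C/n$ the method makes at least*

$$\frac{c\,n^2}{k\ln^2n}\ln\frac1\tau$$

*calls.*

*Proof.* Let $\bar\Lambda=\exp(C_2\ln^2n)$ for a large absolute constant $C_2$. Put

$$\mu=\tfrac12n^{-3}\bar\Lambda^{-1/2},\qquad N=\lfloor\ln(1/\tau)/\ln(4/\mu)\rfloor.$$

The hypothesis on $\tau$ gives $N\ge c\ln(1/\tau)/\ln^2n$. Before the method starts, draw independent uniform unit vectors $z_0,\dots,z_{N-1}$. They determine the cone of Lemma 3.3.

At the start of stage $s$, choose a free subspace $L\subset\bar z_s^\perp$ of even dimension $m\ge n-k-2$, without reference to $z_s$. With $z=z_s$, play $J=\lfloor m/(4k)\rfloor$ successive blocks as in Lemma 5.2. End the stage early if $\Lambda>\bar\Lambda$ at the start of a block.

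By Lemma 3.2(i), condition (5) always holds. So every answer is valid. After the last stage, the oracle answers in any valid way.

We claim that, conditionally on the earlier stages, a stage contains at least $n^2/(256k)$ calls with probability at least $1-C/n$. For the analysis, let all $J$ blocks be played, using an arbitrary frame whenever $\Lambda=\infty$.

The vector $z_s$ is independent of the initial matrix $P$. If $f$ is a unit top eigenvector of $P$, then $\Lambda_0\le n/\langle f,z_s\rangle^2$. Hence $\Lambda_0\le n^4$ with probability at least $1-C/n$. Condition on such a value of $z_s$. Then $\operatorname{tr}T_0^\theta\le Cn$.

With probability at least $1-C/n$, the event $\mathcal G$ of Lemma 5.2 occurs in every block. By the same lemma, the expectation of $\operatorname{tr}T_j^\theta$, restricted to the event that $\mathcal G$ occurs in all earlier blocks, is at most $(1+C/n)^j\,Cn\le Cn$.

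Apply Markov's inequality and a union bound over $j\le J\le n$. With probability at least $1-C/n$, all the events $\mathcal G$ occur and $\operatorname{tr}T_j^\theta\le n^3$ for all $j$. In that case

$$\|T_j\|\le n^{3/\theta},\qquad \|\alpha_j\|\le n^2+2n^{10}n^{3/(2\theta)}.$$

For large $C_2$ this gives $\Lambda_j\le\bar\Lambda$ for all $j$, so the stage does not end early.

The $J$ blocks contain at least $n^2/(64k)\ge n$ turns. By Lemma 3.1(ii), the number of calls stochastically dominates the number of heads in that many fair coin tosses. By Chebyshev's inequality, at least a quarter of the turns are calls with probability at least $1-4/n$. This proves the claim.

By Markov's inequality, with probability at least $1-C/n$ at least half of the $N$ stages contain $n^2/(256k)$ or more calls each. Finally, by averaging, some fixed choice of $z_0,\dots,z_{N-1}$ achieves this probability. That choice fixes the cone. $\square$

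**Remark 5.1** We can now return to the comparison made in Remark 5.1 of [1]. For fixed $k$, large $n$ and $\tau\le n^{-C}$, Theorem 4.1 and Example 2.1 show that the best deterministic re-scaling method makes $\Theta(n^2\ln(1/\tau))$ calls in the worst case. For $\tau\le n^{-C\ln n}$, randomization saves at most a factor $O(\ln^2n)$. A deterministic re-scaling method that attains Vaidya's bound must, for large $n$, store $\Omega(n/\ln n)$ vectors in addition to its matrix.

**Remark 5.2** Our results leave the following cases open.

- They concern the ordinary separation oracle. The algorithm of [1] also calls a deep-separation oracle, and we do not know whether that oracle allows a method with few vectors to beat the quadratic bound.
- The adversary may answer a repeated query differently, and its cuts need not be subgradients of a single convex function. We prove no lower bound for minimizing a fixed convex function.
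- Definition 2.3 excludes methods that keep a second matrix or consult the original coordinates or norm.
- We do not know whether the factor $1/k$ is tight for growing $k$, or whether the factor $\ln^2n$ in Theorem 5.1 can be removed.
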